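# Label Bounds for k-Cycle Elimination in Sparse Networks

Claude

*Autonomous unpublished manuscript*

Labeling algorithms for the shortest-path problem with resource constraints and $k$-cycle elimination may have to keep several labels with the same resource vector at one node. Irnich and Villeneuve bounded their number by $k(k-1)!^2$ and conjectured that the worst case is $k!$. We show how this number depends on the network. For every network it is at most $\min\{k!,(36D)^k\}$, where $D\le k$ is a weighted geometric mean of the edge densities of the shallow minors of the underlying graph. This gives $108^k$ for planar networks and $2^{O(k)}$ for every proper minor-closed class and every class of polynomial expansion. For treewidth at most $d$, $d\ge2$, the worst case is $(\Theta(\min\{d,k\}))^k$. For graphs whose depth-$r$ minors have density at most $2^{c(r+1)^\beta}$, with fixed $c\ge16$ and $\beta>0$, we determine the logarithm of the worst case up to a constant factor. We also prove that the worst case over a class of graphs is $(k!)^{o(1)}$ if and only if the class is nowhere dense. Finally, given upper bounds on the densities, a new dominance rule solves the problem deterministically in time $(O(D))^{2k}$ times a polynomial in the size of the network and its state space. All results concern cycles of nodes, and the gains from sparsity are asymptotic in $k$.

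*Key words:* shortest paths; cycle elimination; dominance; shallow minors; nowhere dense graphs

## 1. Introduction

Column-generation methods for vehicle routing price their routes by solving shortest-path problems with resource constraints (SPPRC). Insisting on elementary routes makes this problem strongly NP-hard (Dror 1994). A classical relaxation forbids only the cycles of length at most $k$. The resulting problem, SPPRC-$k$-cyc, was treated by Houck et al. (1980) for $k=2$ and by Irnich and Villeneuve (2006) for general $k$.

Under cycle elimination a dominated label may still be needed, because it may allow a continuation that all better labels forbid. The main theorem of Irnich and Villeneuve (their Theorem 2) limits this effect: at most $k(k-1)!^2$ labels with identical resource vectors are needed at a node. They conjectured that the true worst case is $k!$ and observed that this value can be attained. Fluschnik et al. (2024) obtained the bound $(ek)^k$ in a more general setting. None of these bounds uses the structure of the network.

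We ask which networks force factorial growth. Our main result bounds the number of labels by
$$\min\{k!,\ (36D)^k\},$$
where $D$ is defined in (2) below from the densities of the graphs obtained by contracting subgraphs of small radius. The first term comes from a short dimension count. We include it so that the result is never weaker than the earlier bounds. Our subject is the second term. It is single-exponential in $k$ whenever $D$ is bounded, for example on planar networks of any size and any maximum degree.

We prove lower bounds of matching order for bounded treewidth, for planar graphs, and for a scale of classes whose densities grow with the radius. A separate argument characterizes the classes on which the number of labels is $(k!)^{o(1)}$. They are exactly the nowhere dense classes.

Section 2 fixes the notation, and Section 3 reviews earlier bounds and the techniques that we borrow. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 contains the characterization. Section 7 turns the upper bound into a dominance rule, and Section 8 concludes.

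## 2. Labels, Hole Sets, and Sparse Networks

Throughout, $k\ge2$ and $\bar k:=k-1$. Logarithms are to base 2. The network is a simple digraph on $n$ nodes with source $s$, and $G=(V,E)$ is its underlying undirected graph.

A path may repeat nodes, and it is *elementary* if it does not. It is *$k$-cycle free* if any two occurrences of a node are more than $k$ arcs apart. Each node $v$ has a bounded resource window $[\underline T_v,\overline T_v]\subset\mathbb R^R$. Each arc has a consumption $\gamma_{uv}\in\mathbb R^R$ with positive first component. The resource vector of a path starts at $\underline T_s$ and changes along $(u,v)$ from $T$ to $\max\{\underline T_v,T+\gamma_{uv}\}$. The path is *resource-feasible* if no upper limit is exceeded.

The SPPRC-$k$-cyc asks, at each node, for the pareto-optimal resource vectors of the resource-feasible $k$-cycle-free paths from $s$, with one path for each vector. A *state* is a pair $(v,T)$ reached by some resource-feasible path from $s$.

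### 2.1. Chains of Labels

A *label* $L$ represents a $k$-cycle-free path and resides at its last node $v$. Its *predecessor vector* $P=(p_1,\dots,p_\ell)$ lists the last $\bar k$ nodes before $v$ in reverse order, or all of them if there are fewer. Thus $P$ is an elementary path of $G$, possibly empty.

A *continuation* is any sequence $Q=(q_1,\dots,q_{\ell'})$ of nodes with $0\le\ell'\le\bar k$. We say that $P$ *blocks* $Q$ if
$$p_j=q_i\quad\text{for some } i,j \text{ with } i+j\le k .$$
The *hole set* $H(L)$ consists of the continuations that $P$ blocks.

Labels $L_1,\dots,L_q$ at one node form a *chain* if the intersections $H(L_1)\cap\dots\cap H(L_t)$ decrease properly with $t$. Equivalently, their predecessor vectors $P_t$ admit continuations $Q_t$ such that
$$P_t\text{ does not block }Q_t,\qquad P_{t'}\text{ blocks }Q_t\ \text{ for all }t'<t. \tag{1}$$
Let $\alpha(G,k)$ be the maximum length of a chain when paths may use the edges of $G$ in both directions. For a class $\mathcal C$ of graphs, let $\alpha(\mathcal C,k):=\max_{G\in\mathcal C}\alpha(G,k)$.

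The length of a chain is the quantity bounded by Irnich and Villeneuve. They order labels by dominance of resource vectors, with ties broken by a fixed rule. A label is *useful* if it has a $k$-cycle-free extension that none of the labels dominating it has. The first $\bar k$ nodes of such extensions satisfy (1). Hence at most $\alpha(G,k)$ useful labels share a resource vector at any node, in every network with underlying graph $G$.

### 2.2. Shallow Minors

The nodes of a *depth-$r$ minor* of $G$ are disjoint subsets of $V$, each inducing a connected subgraph of radius at most $r$. Two of them may be adjacent only if an edge of $G$ joins them. Following Nešetřil and Ossona de Mendez (2008), let $\nabla_r(G)$ be the largest ratio of edges to nodes in a depth-$r$ minor. Put
$$d_i:=\max\{1,\lceil\nabla_{2^i-1}(G)\rceil\},\qquad \delta_i:=\min\{d_i,k\},\qquad D:=\prod_{i\ge0}\delta_i^{\,2^{-i-1}}. \tag{2}$$
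The sequence $\delta_i$ is non-decreasing and the exponents sum to one, so $1\le D\le k$.

For all $r$, planar graphs have $\nabla_r\le3$, and graphs of treewidth at most $d$ have $\nabla_r\le d$. In every proper minor-closed class, $\nabla_r$ is bounded by a constant (Mader 1967). A class has *polynomial expansion* if $\nabla_r$ is bounded on it by a polynomial in $r$.

Let $K_t^\rho$ be the complete graph $K_t$ with each edge replaced by a path of length $\rho$. A class is *nowhere dense* if for each $\rho\ge1$ there is a $t$ such that no member contains $K_t^\rho$ as a subgraph. This is one of several equivalent definitions (Nešetřil and Ossona de Mendez 2011).

## 3. A Review of Label Bounds and Related Techniques

Irnich and Villeneuve (2006) store an intersection of hole sets as a list of up to $(k-1)!^2$ patterns. Counting the possible changes of this list gives their bound $k(k-1)!^2$. Bode and Irnich (2014) extend the approach to combined loop elimination in arc routing.

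Fluschnik et al. (2024) study paths in node-colored digraphs in which any $k+1$ consecutive nodes have different colors. They use representative families of sets (Fomin et al. 2016) to retain at most $(ek)^k$ color sequences. This is the best previous bound for general $k$ that we know. They also rule out running time $2^{o(k\log k)}n^{O(1)}$ under the Exponential Time Hypothesis. That reduction assigns one color to many nodes, so it does not conflict with our results.

Condition (1) resembles the skew two-families condition of Frankl (1982). We bound the length of a chain by constructing a random object that serves at most one pair $(P_t,Q_t)$. This is the method of Tuza (1987), and it is related to random separation (Cai et al. 2006).

Our random object is built by contracting stars along an orientation of small out-degree. Alon et al. (1995) introduced this idea to find cycles in minor-closed families. The closest earlier technique is that of Yuster (2020), who used random contractions to find a cycle of length $k$ in such a family in time $2^{O(k)}n$. We use contractions to give each node its position on an unknown path. We also limit the radius of the contracted sets, so that only shallow minors enter the bound.

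## 4. Upper Bound on the Length of a Chain

### 4.1. Masks

A *mask* is a map $\theta:V\to\{0,1,2,\dots\}$. A predecessor vector $P$ *fits* $\theta$ if $\theta(p_j)=j$ for all its entries. The mask *covers* $(P,Q)$ if $P$ fits $\theta$ and $\theta(u)=0$ for every node $u$ of $Q$ that is not on $P$.

**Lemma 1** *Suppose that $P$ does not block $Q$ and that $\theta$ covers $(P,Q)$. Then no predecessor vector that fits $\theta$ blocks $Q$. In particular, a mask covers at most one of the pairs in (1).*

**Proof:** Let $P'$ fit $\theta$, and suppose that $p'_j=q_i$ with $i+j\le k$. Then $\theta(q_i)=j\ne0$, so $q_i$ lies on $P$. Since $P$ fits $\theta$, we get $q_i=p_j$. Thus $P$ blocks $Q$, a contradiction. For the last claim, apply this to $(P,Q)=(P_t,Q_t)$ and $P'=P_{t'}$ with $t'<t$. ∎

### 4.2. Generating Masks by Random Contraction

**Lemma 2** *There is a random mask that covers each fixed pair $(P,Q)$ of a predecessor vector and a continuation with probability at least $(36D)^{-k}$.*

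**Proof:** Let $m$ be the least $i\ge0$ with $2^i\ge\bar k$ or $d_i\ge k$. Put $b_i:=\lceil\bar k/2^i\rceil$.

*Construction.* Before round $i$ we have a family of disjoint node sets, called *clusters*. Each cluster has a root. In the subgraph that the cluster induces, every node is within distance $2^i-1$ of the root. Each node $u$ of a cluster has an *offset* $o(u)\in\{0,\dots,2^i-1\}$. Initially the clusters are the single nodes and all offsets are zero. For $i=0,\dots,m-1$, round $i$ has four steps.

1. Form the adjacency graph of the clusters. Each of its subgraphs is a depth-$(2^i-1)$ minor of $G$ and so has at most $d_i$ times as many edges as nodes. By the theorem of Hakimi (1965), the graph has an orientation with out-degrees at most $d_i$. Fix one, and number the out-neighbors of each cluster.
2. Each cluster makes an independent choice. It becomes a *left center* with probability $1/4$ and a *right center* with probability $1/4$. Otherwise it draws $x$ uniformly from $\{1,\dots,d_i\}$. It then joins its $x$th out-neighbor if that neighbor exists and is a center, and it is dropped if not.
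3. A cluster that joins a center takes the side opposite to that center. The offsets in all right-side clusters, including right centers, increase by $2^i$.
4. For each center, take its union with the clusters that joined it. The new cluster consists of the nodes within distance $2^{i+1}-1$ of the center's root in the subgraph induced by this union. It keeps that root.

Step 4 retains shortest paths to the root, so the new clusters have the required radius.

After these rounds, each cluster draws $x$ uniformly from $\{0,\dots,b_m-1\}$ and sets $\theta(u):=1+o(u)+2^mx$ on its nodes. Nodes outside all clusters receive $0$. Finally, each node is independently reset to $0$ with probability $1/2$.

*Success probability.* Cut $P=(p_1,\dots,p_\ell)$ into consecutive *$i$-blocks* of $2^i$ nodes, the last of which may be shorter. Call stage $i$ *good* if, before round $i$,

- each $i$-block is contained in a cluster and contains the root of that cluster,
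- different $i$-blocks lie in different clusters, and
- $o(p_j)=(j-1)\bmod 2^i$ for all $j$.

Stage $m$ refers to the situation after the last round. Stage $0$ is good.

Condition on any history for which stage $i<m$ is good. Pair the first $i$-block with the second, the third with the fourth, and so on. The two clusters of a pair are adjacent, say with the edge oriented from $K$ to $K'$. We require $K$ to choose $K'$. We require $K'$ to become a left center if it holds the earlier block, and a right center otherwise. These two events together have probability $1/(8d_i)$. If the last block is unpaired, we require its cluster to become a left center, which has probability $1/4$.

The requirements concern different clusters and are therefore independent. There are at most $\lfloor b_i/2\rfloor=b_i-b_{i+1}$ pairs.

Suppose that all requirements hold. Each $(i+1)$-block is then a path on at most $2^{i+1}$ nodes that lies in one union and contains its root. It therefore survives step 4. Different blocks have different centers, and step 3 produces the correct offsets. So stage $i+1$ is good.

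If stage $m$ is good, the final draws make $P$ fit $\theta$ with probability at least $b_m^{-b_m}$. With probability at least $4^{-\bar k}$, the reset spares the nodes of $P$ and hits the other nodes of $Q$. Hence $(P,Q)$ is covered with probability at least $1/N$, where
$$N:=4^{\bar k}\,4^m\,b_m^{b_m}\prod_{i<m}(8d_i)^{b_i-b_{i+1}}. \tag{3}$$

*Estimate of $N$.* For $i<m$ we have $d_i=\delta_i$. If $b_m>1$, then $\delta_m=k>b_m$ by the choice of $m$. So $b_m^{b_m}\le(8\delta_m)^{b_m-1}$ in all cases. Since $b_i-1\le(k-2)/2^i$,
$$\delta_m^{b_m-1}\prod_{i<m}\delta_i^{b_i-b_{i+1}}
=\delta_0^{b_0-1}\prod_{i=1}^m\Big(\frac{\delta_i}{\delta_{i-1}}\Big)^{b_i-1}
\le\Big(\delta_0\prod_{i\ge1}\Big(\frac{\delta_i}{\delta_{i-1}}\Big)^{2^{-i}}\Big)^{k-2}=D^{k-2}.$$
The exponents of $8$ add up to $k-2$, and $2^m<2k$. Therefore
$$N\le16k^2(32D)^{k-2}\le(36D)^k,$$
where the last step uses $k^2\le64(9/8)^k$. ∎

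### 4.3. Upper Bound on the Number of Labels with Identical Resource Vectors

**Theorem 1** *For every graph $G$ and every $k\ge2$,*
$$\alpha(G,k)\le\min\{k!,\ (36D)^k\}.$$

**Proof:** Take pairs $(P_t,Q_t)$, $t=1,\dots,q$, that satisfy (1). By Lemma 1, the events that the random mask covers $(P_t,Q_t)$ are disjoint. Lemma 2 gives $q\le(36D)^k$.

For the other bound, name the nodes $1,\dots,n$ and pad each $Q_t$ with zeros to length $\bar k$. For $P_t=(p_1,\dots,p_\ell)$, define
$$f_t(y_1,\dots,y_{\bar k}):=\prod_{j\le\ell}\ \prod_{i\le k-j}(y_i-p_j).$$
By (1), $f_t(Q_t)\neq0$ and $f_{t'}(Q_t)=0$ for $t'<t$. Hence the $f_t$ are linearly independent. Each has degree at most $k-i$ in $y_i$, so they lie in a space of dimension $\prod_{i=1}^{k-1}(k-i+1)=k!$. ∎

## 5. Lower Bounds and Worst Cases for Sparse Classes

### 5.1. Chains from Families of Cycles

Consider elementary cycles $Z=(v,z_1,\dots,z_k,v)$ of length $k+1$, all with the same node $v$ and the same node $z_1$. A family of such cycles is *crossing* if, for any two members, some set of nodes occupies the same set of positions on both, but in a different order.

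**Lemma 3** *If $G$ contains a crossing family $\mathcal Z$, then $\alpha(G,k)\ge|\mathcal Z|$.*

**Proof:** Let $L_Z$ be the label of $(z_1,\dots,z_k,v)$, and let $Q_Z:=(z_1,\dots,z_{k-1})$. The predecessors of $L_Z$ are $p_j=z_{k+1-j}$. Hence $L_Z$ blocks $Q_{Z'}$ exactly when some node has a smaller position on $Z'$ than on $Z$. In a crossing family this happens if and only if $Z\ne Z'$. So (1) holds for every ordering of $\mathcal Z$. ∎

**Remark 1** These chains occur in actual instances. Take $s=z_1$, $\underline T_s=(0,0)$, consumption $(1,-1)$ on every arc, and otherwise wide windows. All $L_Z$ have resource vector $(k,-k)$, and no path has a smaller one. Each $Q_Z$ is a $k$-cycle-free extension of $L_Z$ in the network. If ties are broken in their favor, all labels $L_Z$ are useful.

### 5.2. Bounded Densities

**Theorem 2** *Let $k\ge2$.*

*(a) Let $d\ge2$ be an integer and $\mu:=\min\{d,k\}$. Let $\mathcal C$ be the class of graphs of treewidth at most $d$, or the class of graphs with $\nabla_r\le d$ for all $r$. Then $(\mu/11)^k\le\alpha(\mathcal C,k)\le(36\mu)^k$.*

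*(b) For the class $\mathcal C$ of planar graphs, $2^{\lfloor k/3\rfloor}\le\alpha(\mathcal C,k)\le108^k$.*

**Proof:** The upper bounds follow from Theorem 1, since $D\le\mu$ in (a) and $D\le3$ in (b).

For the lower bounds, write $k=\lambda_1+\dots+\lambda_b$ with positive integers $\lambda_x$. Take nodes $u_0,\dots,u_b=v$ and the edge $vu_0$. For each $x$, form a clique on $u_{x-1}$, $u_x$, and $\lambda_x-1$ new nodes. Consider the cycles that start with $vu_0$ and then pass through the cliques in turn, visiting all their nodes. They form a crossing family of size $\prod_x(\lambda_x-1)!$.

The graph arises from a cycle or a single edge by gluing cliques along edges. Its treewidth is therefore at most $\max\{2,\lambda_1,\dots,\lambda_b\}$, and it is planar if all $\lambda_x\le3$.

For (a), take $b=\lceil k/\mu\rceil\le2k/\mu$ and all $\lambda_x\le\mu$. The inequality $(\lambda-1)!\ge(\lambda/(2e))^\lambda$ and the convexity of $\lambda\log\lambda$ give
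$$\prod_x(\lambda_x-1)!\ge\Big(\frac{k}{2eb}\Big)^k\ge\Big(\frac{\mu}{4e}\Big)^k\ge\Big(\frac\mu{11}\Big)^k.$$
For (b), take $\lfloor k/3\rfloor$ parts equal to $3$ and the remaining parts equal to $1$. ∎

### 5.3. Growing Densities

Let $\mathcal G_{\beta,c}$ be the class of graphs with $\nabla_r\le2^{c(r+1)^\beta}$ for all $r\ge0$. Every proper minor-closed class, and every class of polynomial expansion, is contained in $\mathcal G_{1/2,c}$ for some $c$.

To verify membership in these classes we use a standard tool (cf. Zhu 2009). Given a linear order on $V$, let $\mathrm{Reach}_x(u)$ be the set of nodes $w<u$ that are joined to $u$ by an elementary path of length at most $x$ whose inner nodes are all larger than $u$.

**Lemma 4** *For every linear order, $\nabla_r(G)\le\max_u|\mathrm{Reach}_{4r+1}(u)|$.*

**Proof:** For each node set $B$ of a depth-$r$ minor, let $u_B$ be its least element. Let $BB'$ be an edge of the minor with $u_{B'}<u_B$. There is a path of length at most $4r+1$ from $u_B$ to $u_{B'}$ inside $B\cup B'$. Its first node smaller than $u_B$ lies in $B'\cap\mathrm{Reach}_{4r+1}(u_B)$. So at most $|\mathrm{Reach}_{4r+1}(u_B)|$ edges are charged to $B$. ∎

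The case $\beta=1$ needs a graph in which many scales contribute at the same time.

**Lemma 5** *For every sufficiently large $k$ there is a graph $G\in\mathcal G_{1,16}$ with $\log\alpha(G,k)=\Omega(k\log\log k)$.*

**Proof:** *The gadgets.* Put $N_i:=2^{4^i}$. The gadget $\Gamma_i$ has layers $0,\dots,4^i$, and every edge joins consecutive layers. Its first layer is a tuple of $N_i$ *inputs* and its last layer is a tuple of $N_i$ *outputs*. It comes with a set of *routings*. A routing consists of $N_i$ disjoint paths of length $4^i$, the $j$th of which joins the $j$th input to the $j$th output.

The gadget $\Gamma_0$ consists of two disjoint edges and has one routing.

To *link* one tuple of $N_{i+1}$ nodes to another, split the indices into groups of $N_i$ consecutive indices. For each group, insert a new copy of $\Gamma_i$ whose inputs and outputs are the corresponding entries of the two tuples, in order. For a permutation $\sigma$ and a tuple $A$, let $\sigma A$ be the tuple whose $\sigma(j)$th entry is the $j$th entry of $A$.

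The gadget $\Gamma_{i+1}$ has inputs $X$, a middle tuple $Y$, and outputs $X'$, each with $N_{i+1}$ nodes. For every permutation $\sigma$ of $\{1,\dots,N_{i+1}\}$, add two new tuples $A_\sigma$ and $B_\sigma$, and link
$$X\text{ to }A_\sigma,\qquad \sigma A_\sigma\text{ to }Y,\qquad Y\text{ to }\sigma B_\sigma,\qquad B_\sigma\text{ to }X'.$$
A routing of $\Gamma_{i+1}$ selects one $\sigma$ and one routing in each of the $4N_{i+1}/N_i$ copies inserted for $\sigma$. Its $j$th path passes through the $\sigma(j)$th node of $Y$.

The number $M_i$ of routings satisfies $M_{i+1}=N_{i+1}!\,M_i^{4N_{i+1}/N_i}$. Since $N!\ge N^{N/2}$, induction gives
$$\log M_i\ge\tfrac i2\,N_i4^i. \tag{4}$$

*The graph.* Let $m$ be maximal with $2N_m4^m\le k$, so that $m=\Theta(\log\log k)$. Take $b:=\lfloor k/(2N_m4^m)\rfloor$ disjoint *top copies* of $\Gamma_m$. Number their inputs, and likewise their outputs, from $1$ to $N:=bN_m$, copy by copy. Then $k/4\le N4^m\le k/2$.

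Join output $j$ to input $j+1$ (modulo $N$) by a new *return path*. Choose the lengths of these paths to be at least $4^m$ and to sum to $k+1-N4^m$. Let $v$ be output $N$. One routing for each top copy, together with the return paths, forms a cycle of length $k+1$. We traverse it from $v$, starting with the return path.

These cycles form a crossing family. Given two different choices, descend through the recursion to a copy $C$ in which they select different permutations, although they select the same permutation in every copy enclosing $C$. The positions of the inputs of $C$ on a cycle are determined by the permutations of the enclosing copies. Hence the middle nodes of $C$ occupy the same set of positions on both cycles, in a different order. By Lemma 3 and (4),
$$\log\alpha(G,k)\ge b\log M_m\ge km/8 .$$

*Short paths in a gadget.* We use the following fact.

$(*)$ Let $0\le g\le i$. If two inputs of $\Gamma_i$ are joined in $\Gamma_i$ by a path of length less than $2\cdot4^g$, then they lie in the same group of $N_g$ consecutive inputs. The same holds for outputs.

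This is trivial for $i=g$. For $i>g$, the path does not reach layer $4^{i-1}$. It therefore splits into pieces, each joining two inputs of a copy of $\Gamma_{i-1}$, and induction applies. The argument for outputs is symmetric.

For $y\ge1$, the least $g$ with $y<2\cdot4^g$ satisfies $N_g\le4^y$. So at most $4^y$ inputs of a gadget are within distance $y$ of a given input, and likewise for outputs.

*The densities.* Order the nodes as follows. First come the inputs and outputs of the top copies, copy by copy. Next, for $i=m-1,\dots,0$, come the $Y$-nodes of all copies of $\Gamma_{i+1}$, followed by their $A$- and $B$-nodes. The inner nodes of the return paths come last. We claim that $|\mathrm{Reach}_x(u)|\le3\cdot16^x$ for all $u$ and all $x\ge1$.

If $u$ is an inner node of a return path, then $|\mathrm{Reach}_x(u)|\le2$.

Let $u$ be an input or output of a top copy. The earlier top copies can be entered only through two nodes, both smaller than $u$. So $|\mathrm{Reach}_x(u)|\le2N_m+2$, which proves the claim for $x\ge4^m$. If $x<4^m$, a path can traverse neither the copy nor a return path, and $(*)$ gives the bound $4^x$.

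Finally, let $u$ be a $Y$-, $A$-, or $B$-node of a copy $C$ of $\Gamma_{i+1}$. The inputs and outputs of $C$ precede $u$, so the relevant paths stay in $C$. According as $u$ lies in $Y$, $A_\sigma$, or $B_\sigma$, the set $\mathrm{Reach}_x(u)$ is contained in $X\cup Y\cup X'$, in $X\cup A_\sigma\cup Y$, or in $Y\cup B_\sigma\cup X'$. For $x\ge4^i$ its size is thus at most $3N_{i+1}\le3\cdot16^x$.

For $x<4^i$, a relevant path ends in the tuple containing $u$. It splits into pieces, each joining two inputs or two outputs of a copy of $\Gamma_i$. There are two cases.

- If $u\in Y$, all copies attached to $Y$ use the same order of $Y$. By $(*)$, the ends of all pieces lie in one group of at most $4^x$ nodes.
- If $u\in A_\sigma$ or $u\in B_\sigma$, each node of that tuple belongs to exactly two copies of $\Gamma_i$. A piece of length $y$ with a given start has at most $2\cdot4^y\le8^y$ possible ends. A total length $z$ can be split into pieces in $2^{z-1}$ ways. This gives at most $\sum_{z=1}^x2^{z-1}8^z\le16^x$ ends.

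The claim follows, and Lemma 4 yields $\nabla_r(G)\le3\cdot16^{4r+1}\le2^{16(r+1)}$. ∎

**Theorem 3** *Fix $\beta>0$ and $c\ge16$. As $k\to\infty$,*
$$\log\alpha(\mathcal G_{\beta,c},k)=
\begin{cases}
\Theta(k)&\text{if }\beta<1,\\
\Theta(k\log\log k)&\text{if }\beta=1,\\
\Theta\big(k(\log k)^{1-1/\beta}\big)&\text{if }\beta>1.
\end{cases}$$

**Proof:** For a graph in the class,
$$\log D\le\sum_{i\ge0}2^{-i-1}\min\{2c\,2^{i\beta},\log k\}.$$
Let $i^*$ be the least $i$ with $2^{i\beta}\ge\log k$. The terms with $i\ge i^*$ sum to at most $(\log k)^{1-1/\beta}$. The others sum to at most $c\sum_{i<i^*}2^{i(\beta-1)}$. In the three cases this is $O(1)$, $O(\log\log k)$, and $O((\log k)^{1-1/\beta})$. Theorem 1 gives the upper bounds.

The lower bounds for $\beta<1$ and $\beta=1$ follow from Theorem 2(b) and Lemma 5.

For $\beta>1$, put $\rho:=4\lceil(\log k)^{1/\beta}\rceil$ and $t:=\lfloor(k+1)/\rho\rfloor$. Take $K_t^\rho$ and lengthen one of its subdivided edges by $k+1-t\rho$. The Hamiltonian cycles of $K_t$ that start with this edge, in a fixed direction, give a crossing family of size
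$$(t-2)!=2^{\Omega(k(\log k)^{1-1/\beta})}.$$
To check the densities, order the nodes of $K_t$ first. Lemma 4 gives $\nabla_r\le2$ if $4r+1<\rho$. Otherwise $r+1>\rho/4$, and it gives $\nabla_r\le k\le2^{(r+1)^\beta}$. ∎

## 6. Classes with $(k!)^{o(1)}$ Labels

A nowhere dense class may contain graphs with $D=k$, so Theorem 1 does not settle this case. We use two published results.

**(F1)** (Alweiss et al. 2021, Theorem 4.2.) There is $\kappa=O(\log k)$, $\kappa>1$, with the following property. For every non-empty family $\mathcal F$ of pairwise intersecting sets of one common size between $1$ and $2k$, some non-empty set $T$ is contained in at least $\kappa^{-|T|}|\mathcal F|$ members.

**(F2)** (Zhu 2009, Nešetřil and Ossona de Mendez 2011; see Eickmeyer et al. 2017, Theorem 4.) In a linearly ordered graph, call $y$ *weakly $r$-reachable* from $x$ if $y$ is the least node of some path of length at most $r$ from $x$ to $y$. Let $\mathcal C$ be nowhere dense, $r\ge1$, and $\varepsilon>0$. Then there is a constant $c'$ such that every subgraph $F$ of a member of $\mathcal C$ has an order in which at most $c'|V(F)|^\varepsilon$ nodes are weakly $r$-reachable from any node.

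**Theorem 4** *If $\mathcal C$ is nowhere dense, then $\alpha(\mathcal C,k)\le(k!)^{o(1)}$. Otherwise there is a $\rho\ge1$ such that $\alpha(\mathcal C,k)\ge(k!)^{1/\rho-o(1)}$ as $k\to\infty$ with $k\equiv-1\pmod\rho$.*

**Proof:** If $\mathcal C$ is not nowhere dense, then for some $\rho$ every $K_t^\rho$ is a subgraph of a member. For $k=t\rho-1$, this subgraph contains a crossing family of size $(t-2)!$, as in the proof of Theorem 3. This proves the second statement.

Now let $\mathcal C$ be nowhere dense, let $G\in\mathcal C$, and take $q$ pairs satisfying (1). Fix an integer $r\ge1$ and put $a:=\lceil k^{1/r^2}\rceil$. Asymptotic notation below depends only on $\mathcal C$ and $r$.

Let $U_t$ consist of the nodes of $P_t$ and $Q_t$, padded to exactly $2k$ elements with dummy elements private to $t$. Let $\tau_t(u)$ be the position of $u$ in $P_t$, or $0$ if $u$ is not on $P_t$.

*Isolating one pair.* We maintain a non-empty index set $J$, a set $S$, and a map $\tau$ on $S$. For all $t\in J$ they satisfy $S\subseteq U_t$ and $\tau_t|_S=\tau$. Initially $J=\{1,\dots,q\}$ and $S=\emptyset$.

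Suppose that $|J|\ge2$. Then $S$ contains no dummy, so the sets $U_t\setminus S$, $t\in J$, are distinct and have the same size. They also intersect pairwise. Indeed, for $t'<t$ in $J$, the vector $P_{t'}$ blocks $Q_t$ through some node $u$. If $u$ were in $S$, it would have the same position in $P_t$, and $P_t$ would block $Q_t$.

Take $T$ from (F1) and keep only the indices $t\in J$ with $T\subseteq U_t$. Then process the elements $u\in T$ one at a time. We define below positive weights $\pi_u(0),\dots,\pi_u(\bar k)$ with sum at most one. For some $j$, at least $\pi_u(j)|J|$ of the current indices have $\tau_t(u)=j$. Keep these indices, add $u$ to $S$, and set $\tau(u):=j$.

Repeat this until $J=\{t^*\}$. Since $|S|\le2k$, we obtain
$$q\le\kappa^{2k}\prod_{u\in S}\pi_u(\tau(u))^{-1}. \tag{5}$$

*The weights.* In the rest of the proof all paths are elementary. A *fan* from a node $x$ to a set $W\not\ni x$ consists of $a$ paths of length at most $r$ from $x$ to $W$ that are disjoint apart from $x$.

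When $u$ is processed, let $W:=\{w\in S:\tau(w)\ne0\}$. Call a node *light* if it is outside $W$ and has no fan to $W$. Let $W_u$ be the set of nodes $w\in W$ that can be reached from $u$ by a path of length at most $r$ whose nodes other than $w$ are all light. For a dummy $u$, put $W_u:=\emptyset$.

We bound $|W_u|$ by a tree argument (cf. Dvořák 2013). Run a breadth-first search from $u$ that expands only light nodes, and keep the tree paths that lead to $W_u$. This tree has depth at most $r$. An inner node with $a$ children would have a fan to $W$. Hence $|W_u|\le a^r$.

Call $j\in\{1,\dots,\bar k\}$ *predicted* if $1\le|j-\tau(w)|\le r$ for some $w\in W_u$. At most $2ra^r$ values are predicted. Put $\pi_u(0):=1/3$. For $j\ge1$, put $\pi_u(j):=1/(6ra^r)$ if $j$ is predicted and $\pi_u(j):=1/(3k)$ otherwise.

*Few positions are unpredicted.* Let $P:=P_{t^*}$. At all times, $W$ lies on $P$ and $\tau$ gives the positions on $P$. Call a node $x$ of $P$ *heavy* if it has a fan to $V(P)\setminus\{x\}$, and let $\eta$ be the number of heavy nodes. A node of $P$ that is not heavy is light as long as it is outside $W$.

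Let $u$ be a node of $P$ whose position was not predicted when it was processed. There are two possibilities.

- No node of $W$ was within distance $r$ of $u$ along $P$. Such nodes $u$ are pairwise more than $r$ apart on $P$, so there are at most $k/r+1$ of them.
- The nearest node $w\in W$ along $P$ was within distance $r$. Since $w\notin W_u$, the subpath from $u$ to $w$ contains a heavy node other than $w$. There are at most $2r\eta$ such nodes $u$.

It remains to bound $\eta$. The union of $P$ and one fan for each heavy node has at most $2rk^2$ nodes. By (F2) with $\varepsilon=1/(8r^2)$, it has an order in which at most $\omega=O(k^{1/(4r^2)})$ nodes are weakly $r$-reachable from any node.

Let $x$ be heavy. At most $\omega$ paths of its fan have a least node other than $x$, because these least nodes are distinct and weakly $r$-reachable from $x$. On the other paths $x$ is the least node. So $x$ is weakly $r$-reachable from at least $a-\omega$ nodes of $P$. Double counting gives $\eta(a-\omega)\le k\omega$, and thus $\eta=o(k)$.

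Now (5) yields
$$q\le(3\kappa)^{2k}\,(2ra^r)^k\,k^{\,k/r+1+2r\eta}.$$
Since $a^r\le2^rk^{1/r}$, we get $\log q\le(2/r+o(1))\,k\log k$. The integer $r$ was arbitrary, and the theorem follows. ∎

## 7. A Dominance Rule for Sparse Networks

A small number of labels does not by itself give a fast algorithm, because the lists that encode hole sets may still be long. We therefore replace hole sets by masks.

Suppose that we are given non-decreasing integers $d_i\ge\max\{1,\nabla_{2^i-1}(G)\}$, for example $d_i=3$ for a planar network. Define $D$ from them as in (2). The proof of Lemma 2 applies unchanged to these values.

**Theorem 5** *Given such bounds $d_i$, the SPPRC-$k$-cyc on a network with $n$ nodes, $R$ resources, and $\Sigma$ states can be solved deterministically with $(c_0D)^{2k}(nR\Sigma)^{O(1)}$ operations, where $c_0$ is an absolute constant.*

**Proof:** *A covering family.* We first construct a family $\Theta$ of masks such that every pair $(P,Q)$ is covered by some member.

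The construction of Lemma 2 has $m+2=O(\log k)$ phases: the rounds, the final draws, and the reset. In each phase, give every node a word of $O(\log k)$ bits, and let each cluster read its choice from the word of its root. A word that encodes no valid choice drops the cluster. The orientations are computed deterministically by network flow.

Once the earlier phases are fixed, the requirements for $(P,Q)$ in a phase are met by prescribing the values of a limited number of bits. These numbers are at most

- $(4+\lceil\log d_i\rceil)(b_i-b_{i+1})+2$ in round $i$,
- $b_m\lceil\log b_m\rceil$ in the final draws, and
- $2\bar k$ in the reset.

By the estimate of (3), they sum to at most $k\log D+O(k)$.

Naor et al. (1995) construct, for given $h\le n'$, a set of $2^hh^{O(\log h)}\log n'$ binary strings of length $n'$ in which every pattern occurs on every set of $h$ positions. The time needed is the size of this set times a polynomial in $n'$. Use such a set for each phase, with $n'=O(n\log k)$, and let $\Theta$ contain the masks obtained from all combinations of strings. Choosing the strings phase by phase shows that every pair is covered. Since $(\ln n')^{m+2}\le(m+2)!\,n'$, we have $|\Theta|\le2^{O(k)}D^kn$.

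*The algorithm.* Start with the label of the path $(s)$ and apply the following rule.

> Keep a new label $L$ if and only if it fits some mask in $\Theta$ that is fitted by no previously kept label at the same node with resource vector at most that of $L$.

Extend each kept label along every arc that yields a resource-feasible $k$-cycle-free path. At the end, filter the kept labels for pareto optimality.

*Correctness.* Let $(w_0,\dots,w_h)$ be a resource-feasible $k$-cycle-free path from $s$, with resource vectors $T_0,\dots,T_h$. We show by induction on $i$ that some kept label at $w_i$ has resource vector at most $T_i$ and remains $k$-cycle free when $w_{i+1},\dots,w_h$ are appended. For $i=0$ this is the initial label.

Extend the label for $i$ to $w_{i+1}$. The resource update is monotone, so the new label $L$ is feasible and has resource vector at most $T_{i+1}$. Its predecessor vector $P$ does not block the sequence $Q$ of the next $\bar k$ nodes of the path (or all remaining nodes, if there are fewer). Choose $\theta\in\Theta$ that covers $(P,Q)$.

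Either $L$ is kept, or a kept label $L'$ at $w_{i+1}$ fits $\theta$ and has resource vector at most that of $L$. In the second case, $L'$ does not block $Q$, by Lemma 1. A short cycle in the concatenation of $L'$ with the rest of the path would have to join a predecessor of $L'$ to a node of $Q$, so there is none. This completes the induction, and the case $i=h$ shows that every pareto-optimal vector is found.

*Effort.* Each state receives at most $|\Theta|$ kept labels, so at most $1+n\Sigma|\Theta|$ labels are generated. For each state, store the bit vector of the masks fitted by its kept labels. One test then takes $O(k|\Theta|+\Sigma(R+|\Theta|))$ operations, and the stated bound follows. ∎

## 8. Conclusions

The factorial cost of $k$-cycle elimination depends on the network. At most $(36D)^k$ labels per state are needed, and a labeling algorithm with a corresponding running time exists when bounds on the densities are known. The dependence on $k$ is single-exponential on planar networks, on proper minor-closed classes, and on classes of polynomial expansion. The worst-case number of labels stays above a fixed power of $k!$, for infinitely many $k$, exactly when the class contains $K_t^\rho$ as a subgraph for one fixed $\rho$ and all $t$.

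The results have limits. Because of the constant $36$, the sparse bound improves on $k!$ only for $k$ far above the values used in practice, and we report no computations. It gives no gain on complete networks. It does not cover tasks or colors shared by many nodes. It is tight for the classes of Section 5 in the senses stated there, but we do not claim tightness for each individual graph. Theorem 4 bounds the number of labels and comes with no algorithm of matching running time. Finding such an algorithm, and determining the exact exponential growth rate for planar networks, remain open.
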